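# Abstention without disparities: the minimax cost of post-processing under a reject budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreuder and Chzhen (2021) studied binary classifiers that abstain at prescribed group-wise rates and satisfy Demographic Parity among the predictions they issue. We consider a larger, non-convex problem in which the group-wise rates are optimized under an overall reject budget. We derive the optimal classifier for every distribution and propose a post-processing method that uses unlabeled data and reduces to small linear programs. Our main result characterizes the minimax excess risk of post-processing. At constraint tolerance $\varepsilon$, it is the error of the base estimator plus the largest share of predictions that can go to groups with at most about $\varepsilon^{-2}$ accepted sample points. The upper and lower bounds agree up to constants and a logarithm of the number of groups. For prescribed rates, this removes the sampling term from the known risk bound and gives the optimal dependence of the tolerance on the rates. If the budget allows an almost complete rejection of some group, the best joint rate for risk and constraints changes from $n^{-1/2}$ to $n^{-1/3}$.

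## 1 Introduction

The reject option was introduced by Chow (1957, 1970). Herbei and Wegkamp (2006) analyzed it statistically for a fixed rejection cost. Lei (2014), Denis and Hebiri (2020) and Franc et al. (2023) considered constrained formulations, and Bousquet and Zhivotovskiy (2021) showed that abstention can remove slow terms from risk bounds. Abstention also affects fairness. It can widen the gaps between groups (Jones et al., 2021), and it can be used to close them (Madras et al., 2018; Yin et al., 2024).

The work closest to ours is Schreuder and Chzhen (2021). They minimize the error rate among issued predictions, subject to Demographic Parity and to a prescribed prediction rate $\alpha_s$ in each of $K$ groups. For non-atomic scores, their Theorem 3.2 describes the optimal classifier through $2K$ Lagrange multipliers. Their plug-in rule uses an estimator $\hat\eta$ of the regression function $\eta$ and $n_s$ unlabeled points from group $s$. With probability $1-\delta$, it meets the constraints approximately and has excess risk at most
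$$
\frac{3}{\bar\alpha}\|\eta-\hat\eta\|_1+6\sum_{s=1}^K\Big(\frac{p_s}{\bar\alpha}+\frac1{\alpha_s}\Big)u_s,\qquad u_s\asymp\sqrt{\frac{\log(4K/\delta)}{n_s}},\tag{1}
$$
where $p_s$ is the probability of group $s$ and $\bar\alpha=\sum_sp_s\alpha_s$. They give no lower bound, and the user has to divide the rejections among the groups in advance.

Later post-processing frameworks cover wide families of linear constraints (Xian and Zhao, 2024; Charusaie and Samadi, 2024; Chzhen et al., 2025). The last of these accommodates parity together with a reject constraint, and uses randomization to avoid continuity assumptions. The risk bounds in these works retain a sampling term. Moreover, parity among issued predictions is no longer a linear constraint once the group-wise rates are free. Ratio constraints of other kinds are treated by Celis et al. (2019) and Jiang and Dobriban (2025). Minimax results are known for fair classification without abstention (Zeng et al., 2024; Hou and Zhang, 2024), and for abstention under class-conditional error constraints (Kalan et al., 2026). We know of none for the problem studied here.

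**Contributions.** We let each $\alpha_s$ range over an interval, subject to an overall budget. Prescribed rates are the case of one-point intervals.

- We give the optimal classifier with no assumption on the distribution. For prescribed rates it is determined by one monotone scalar condition (Theorem 3.1).
- We prove upper and lower bounds on the excess risk of post-processing, for every choice of group probabilities, sample sizes, intervals and budget (Theorems 5.1 and 5.2). This is the main result. Although the problem is non-convex and its objective is a ratio, no term of order $n_s^{-1/2}$ appears in the risk.
- For prescribed rates, the sum in (1) disappears and the order of the constraint violation improves (Corollary 5.3). For free rates, we identify when a cube-root rate occurs (Corollary 5.4).

**Notation.** We write $[K]=\{1,\dots,K\}$, $\wedge$ and $\vee$ for minimum and maximum, $(u)_+=u\vee0$, and $\operatorname{clip}(z;[u,v])=u\vee(z\wedge v)$. For $u\in[0,1]$ we set $u^{(1)}=u$ and $u^{(0)}=1-u$. The sum $\sum_{s,y}$ runs over $[K]\times\{0,1\}$. The symbols $\mathbb P_s$ and $\mathbb E_s$ denote conditioning on $S=s$, and $\|f\|_1=\mathbb E|f(X,S)|$.

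## 2 Problem presentation

Let $(X,S,Y)\sim\mathbb P$ take values in $\mathbb R^d\times[K]\times\{0,1\}$, with $K\ge2$, and let $\eta(X,S)=\mathbb E[Y\mid X,S]$. Like Schreuder and Chzhen, we treat $p_s=\mathbb P(S=s)>0$ as known. A classifier is a function $g=g(X,S,\xi)\in\{0,1,r\}$, where $r$ means rejection and $\xi$ is an independent uniform variable on $[0,1]$. Its risk, prediction rates and positive rates are
$$
\mathcal R(g)=\mathbb P(g\ne Y\mid g\ne r),\qquad \mathrm{NAb}_s(g)=\mathbb P_s(g\ne r),\qquad \mathrm{PT}_s(g)=\mathbb P_s(g=1\mid g\ne r).
$$
We also write $\mathrm{NAb}(g)=\mathbb P(g\neq r)$.

**Reject budget.** Fix an overall prediction rate $\bar\alpha$ and bounds $0<a_s\le b_s\le1$ such that
$$
\mathcal A=\Big\{\alpha\in\textstyle\prod_s[a_s,b_s]:\ \sum_sp_s\alpha_s=\bar\alpha\Big\}
$$
is non-empty. The floors $a_s$ are positive so that $\mathrm{PT}_s$ is defined, but they may be arbitrarily small. We study
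$$
\min_g\ \mathcal R(g)\quad\text{s.t.}\quad(\mathrm{NAb}_s(g))_{s\in[K]}\in\mathcal A,\qquad \mathrm{PT}_1(g)=\dots=\mathrm{PT}_K(g).\tag{B-DPWA}
$$
When $a_s=b_s$ for all $s$, this is problem (DPWA) of Schreuder and Chzhen. We write $g^*$ for a solution and $\mathcal E(g)=\mathcal R(g)-\mathcal R(g^*)$.

**Approximate feasibility.** A classifier $g$ is *$\varepsilon$-feasible* if there is $\alpha\in\mathcal A$ such that
$$
|\mathrm{NAb}_s(g)-\alpha_s|\le\varepsilon\alpha_s\quad\text{and}\quad|\mathrm{PT}_s(g)-\mathrm{PT}_{s'}(g)|\le\varepsilon\qquad\text{for all }s,s'\in[K].
$$
As in (1), an approximately feasible classifier is compared with the exactly feasible optimum.

## 3 Optimal classifier

Predicting $y$ at $(x,s)$ is wrong with probability $\ell_y(x,s)=|y-\eta(x,s)|$. Let $F_{s,y}$ be the distribution function of $\ell_y(X,s)$ under $\mathbb P_s$, and let $Q_s$ be the quantile function of $\eta(X,s)$ under $\mathbb P_s$. With $\ell=\ell_y(x,s)$, define the randomized rank
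$$
V_y(x,s,\xi)=F_{s,y}(\ell-)+\xi^{(y)}\big(F_{s,y}(\ell)-F_{s,y}(\ell-)\big).
$$
Note that $V_0+V_1=1$. For non-decreasing $F:[0,1]\to[0,\infty)$ and $z\in\mathbb R$, set
$$
C_F(z)=\int_0^1(z-F(v))_+\,dv .
$$

**Theorem 3.1.** *For any $\mathbb P$, let $(\theta^*,\alpha^*)$ minimize*
$$
J(\theta,\alpha)=\frac1{\bar\alpha}\sum_{s,y}p_s\,C_{F_{s,y}}\big(\alpha_s\theta^{(y)}\big)
$$
*over $[0,1]\times\mathcal A$. Let $g^*$ predict $y$ when $V_y<\alpha_s^*\theta^{*(y)}$, and reject when neither label qualifies. Then $g^*$ solves (B-DPWA) and $\mathcal R(g^*)=J(\theta^*,\alpha^*)$.*

*For each $\alpha\in\mathcal A$, the function $J(\cdot,\alpha)$ is convex. With the convention $\sup\emptyset=0$, it is minimized at*
$$
\sup\Big\{\theta\in(0,1):\ \sum_s\frac{p_s\alpha_s}{\bar\alpha}\cdot\frac{Q_s((1-\theta)\alpha_s)+Q_s(1-\theta\alpha_s)}2\ge\frac12\Big\}.
$$

Each group therefore rejects a strip of scores, and the strips are placed where the weighted mean of their midpoints crosses $1/2$. Without abstention, the parametrization by a common positive rate is known (see, e.g., Liu et al., 2018).

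The joint problem in $(\theta,\alpha)$ is not convex. For example, take two groups with $p_s=\bar\alpha=1/2$ and $[a_s,b_s]=[1/4,3/4]$. Let $\eta=1$ in the first group and $\eta=0$ in the second. Then
$$
\min_{\alpha\in\mathcal A} J(\theta,\alpha)=\tfrac14+\tfrac12\big(\theta\wedge(1-\theta)\big),
$$
which has two isolated minimizers. For this reason our analysis does not use strong duality.

## 4 Empirical method

For each $s$ we observe $n_s\ge1$ independent points $(X_i)_{i\in\mathcal I_s}$ from the law of $X$ given $S=s$. The samples are independent of each other and of the base estimator $\hat\eta$, which takes values in $[0,1]$.

Let $\hat\ell_y=|y-\hat\eta|$, and let $\hat F_{s,y}$ be the empirical distribution function of $(\hat\ell_y(X_i,s))_{i\in\mathcal I_s}$. To break ties, attach an independent uniform variable $\xi_i$ to each point. With $\preceq$ the lexicographic order, set
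$$
\hat V_y(x,s,\xi)=\frac1{n_s}\#\Big\{i\in\mathcal I_s:\ \big(\hat\ell_y(X_i,s),\xi_i^{(y)}\big)\preceq\big(\hat\ell_y(x,s),\xi^{(y)}\big)\Big\}.
$$

**Algorithm 1 (Post-processing).** Given $\varepsilon\in(0,1/3]$ and $\delta\in(0,1)$, set
$$
\rho=\frac\varepsilon{40},\qquad\gamma=1-24\rho,\qquad\tau_s=\frac{\log(8K/\delta)}{n_s\rho^2},\qquad\Theta=\{0,\rho,2\rho,\dots\}\cap[0,1].
$$

1. **Trim.** Let $H_{s,y}=(\hat F_{s,y}-\rho\tau_s)_+/(1-\rho)$.

2. **Solve.** Let $\hat\lambda$ be the value, and $(\hat\theta,\hat\alpha,\hat m)$ a solution, of
$$
\min_{\theta\in\Theta,\ \alpha\in\mathcal A,\ m\ge0}\ \frac{\sum_{s,y}p_s\,C_{H_{s,y}}(m_{s,y})}{\sum_{s,y}p_s\,m_{s,y}}\quad\text{s.t.}\quad|m_{s,y}-\alpha_s\theta^{(y)}|\le4\rho\alpha_s\ \text{ for all }s,y.\tag{2}
$$

3. **Output** the following classifier $\hat g$. If $\hat\alpha_s\le\tau_s$, it predicts $y$ with probability $\gamma\hat m_{s,y}$, regardless of $x$. If $\hat\alpha_s>\tau_s$, it predicts $y$ when
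$$
\hat V_y<\gamma\hat m_{s,y}-2\rho\hat\alpha_s,\qquad\text{or}\qquad\hat V_y<\gamma\hat m_{s,y}+5\rho\hat\alpha_s\ \text{ and }\ \hat\ell_y\le\hat\lambda.\tag{3}
$$
If both labels qualify, it predicts $0$. In all remaining cases it rejects.

The denominator in (2) is at least $(1-8\rho)\bar\alpha$, and $0\le C_H(m)\le m$ for $m\geq 0$. So the minimum exists and $\hat\lambda\in[0,1]$.

Step 1 discards the smallest observed losses, so that a few lucky points cannot drive the solution. Rule (3) leaves a narrow window of ranks around the target. Inside this window a prediction is issued only if its estimated loss is at most the estimated optimal risk. This choice makes the fluctuations of the thresholds harmless for the risk.

## 5 Finite sample guarantees

At prediction rate $\alpha_s$, about $n_s\alpha_s$ sample points of group $s$ are accepted. Our bounds are stated in terms of
$$
\Lambda(\nu)=\max_{\alpha\in\mathcal A}\ \sum_{s=1}^K\frac{p_s\alpha_s}{\bar\alpha}\,\mathbf 1\{n_s\alpha_s\le\nu\}.
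$$
This is the largest share of predictions that can go to groups with at most $\nu$ accepted points. The maximum exists by upper semicontinuity, and it depends only on quantities known to the user.

**Theorem 5.1 (Upper bound).** *Let $\varepsilon\in(0,1/3]$ and $\delta\in(0,1)$. For every $\mathbb P$ and every $\hat\eta$, with probability at least $1-\delta$, the classifier $\hat g$ is $\varepsilon$-feasible and*
$$
\mathcal E(\hat g)\le2(1+\varepsilon)\left[\frac{\|\eta-\hat\eta\|_1}{\bar\alpha}+\Lambda\Big(\frac{1600\log(8K/\delta)}{\varepsilon^2}\Big)\right].
$$

The proof, in Appendices C and D, compares true and empirical costs twice: once when the rates are selected and once when they are implemented. By Lemma B.3, the errors of the two comparisons have opposite signs and involve the same constant, which does not depend on the candidate solution. They therefore cancel even if the algorithm selects a local minimum far from $g^*$.

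For the converse, a *post-processing procedure* is any map, possibly randomized, from $\hat\eta$ and the unlabeled samples to a classifier. Let $\mathcal E^*(\varepsilon,\delta,\Delta)$ be the infimum of all $\psi\in\mathbb R$ for which the output $g$ of some procedure satisfies
$$
\Pr\big(g\text{ is }\varepsilon\text{-feasible and }\mathcal E(g)\le\psi\big)\ge1-\delta
$$
for all $(\mathbb P,\hat\eta)$ with the given $(p_s)$ and with $\|\eta-\hat\eta\|_1\le\Delta$.

**Theorem 5.2 (Lower bound).** *For all $(p_s)$, $(n_s)$ and $\mathcal A$, all $\varepsilon,\delta\in(0,1/100]$ and all $\Delta\ge0$,*
$$
\mathcal E^*(\varepsilon,\delta,\Delta)\ge\max\left\{\frac\Delta{\bar\alpha}\wedge\frac12,\ \ \frac1{150}\,\Lambda\Big(\frac{\log(1/\delta)}{1600\,\varepsilon^2}\Big)\right\}.
$$

When also $\delta\le1/K$, the two theorems determine $\mathcal E^*$ up to absolute constants in the risk and in the sample sizes. For larger $\delta$, the arguments of $\Lambda$ differ by at most a further factor of order $\log K$.

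We first apply the upper bound to the original problem, where $\Lambda(\nu)=0$ for $\nu<\min_sn_s\alpha_s$.

**Corollary 5.3 (Prescribed rates).** *Let $\mathcal A=\{\alpha\}$, and suppose that $\varepsilon=41\sqrt{\log(8K/\delta)/\min_sn_s\alpha_s}$ is at most $1/3$. With probability at least $1-\delta$, the classifier $\hat g$ is $\varepsilon$-feasible and*
$$
\mathcal E(\hat g)\le\frac{2(1+\varepsilon)}{\bar\alpha}\|\eta-\hat\eta\|_1 .
$$

For $n_s=n$, $\alpha_s=\alpha$ and $L=\log(8K/\delta)$, the guarantees compare as follows.

| | Schreuder and Chzhen (2021) | Corollary 5.3 |
|---|---|---|
| Assumption on $\eta$ | non-atomic | none |
| Disparity and relative error of the rates | $O\big(\sqrt{L/(\alpha^2n)}\big)$ | $O\big(\sqrt{L/(\alpha n)}\big)$ |
| Factor multiplying the error of $\hat\eta$ | $3/\alpha$ | $2(1+\varepsilon)/\alpha$ |
| Sampling term in the excess risk | $O\big(K\sqrt{L/(\alpha^2n)}\big)$ | $0$ |

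The order $(\alpha n)^{-1/2}$ is optimal. In the range of Theorem 5.2, any tolerance $\varepsilon\le\frac1{40}\sqrt{\log(1/\delta)/(\alpha n)}$ forces an excess risk of at least $1/150$, even when $\hat\eta=\eta$. We note that our tolerance is common to all groups, whereas the earlier constraint bounds are stated group by group and have smaller numerical constants.

When the rates are free, the optimum may accept only a thin slice of some group, and parity must then hold within that slice. This can change the rate of convergence.

**Corollary 5.4 (Free rates).** *Fix $K$, $(p_s)$, $\bar\alpha\in(0,1)$ and $\delta\le1/100$. Let $n_s=n$ and $[a_s,b_s]=[a,1]$ for all $s$, with $a\in(0,\bar\alpha]$. Set $\varepsilon_n=\inf\{\varepsilon\in(0,1):\mathcal E^*(\varepsilon,\delta,0)\le\varepsilon\}$. For large $n$, uniformly in $a$,*
$$
\varepsilon_n\asymp\begin{cases}n^{-1/2}&\text{if }\min_sp_s>1-\bar\alpha,\\ n^{-1/3}\wedge(an)^{-1/2}&\text{if }\min_sp_s\le1-\bar\alpha.\end{cases}
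$$

Thus the cube-root rate occurs when the reject budget $1-\bar\alpha$ can absorb a whole group and the floor is at most of order $n^{-1/3}$. This happens although every group has fixed probability and $n$ observations.

## 6 LP reduction

Problem (2) can be solved exactly despite its non-convexity. We scan the common value of the constrained ratio, as Celis et al. (2019) do for other ratio constraints, and apply the transformation of Charnes and Cooper (1962).

**Proposition 6.1.** *Problem (2) reduces to at most $1+40/\varepsilon$ linear programs, each with $5K+1$ variables and $O(\sum_sn_s)$ constraints.*

## 7 Conclusion

Beyond the error of the base estimator, the cost of post-processing for fair classification with abstention is governed by $\Lambda$. It vanishes when every admissible allocation leaves each group enough accepted points. Otherwise it is proportional to the share of predictions that can fall in the remaining groups. Floors on the group-wise prediction rates therefore have a statistical benefit, in addition to protecting groups from wholesale rejection. We have not optimized the constants, and the exact dependence on $\log K$ for $\delta>1/K$ remains open.

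## Structure of Appendix

Theorem 3.1 is proved in Appendix A, and Appendix B collects four lemmas. The feasibility part of Theorem 5.1 is in Appendix C and its risk part is in Appendix D. Appendix E treats Theorem 5.2 and Corollary 5.4, and Appendix F treats Proposition 6.1.

## A Derivation of the optimal prediction

We use the distributional transform (Rüschendorf, 2009, Proposition 2.1). If $Z$ has distribution function $F$ and $U$ is an independent uniform variable, then $V=F(Z-)+U(F(Z)-F(Z-))$ is uniform and $Z=F^{-1}(V)$ almost surely. Hence, under $\mathbb P_s$, the variable $V_y$ is uniform, and almost surely
$$
\ell_y\le v\iff V_y\le F_{s,y}(v)\qquad\text{for all }v.\tag{4}
$$

**Lemma A.1.** *If an event $B$ has $\mathbb P_s(B)=z$, then $\mathbb E_s[\ell_y\mathbf 1_B]\ge C_{F_{s,y}}(z)$. Equality holds for $B=\{V_y<z\}$.*

*Proof.* By (4), $\mathbb E_s[\ell_y\mathbf 1_B]=\int_0^1\mathbb P_s(B\cap\{V_y>F_{s,y}(v)\})\,dv$. The integrand is at least $(z-F_{s,y}(v))_+$, with equality for $B=\{V_y<z\}$. ∎

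*Proof of Theorem 3.1.* The function $J$ is continuous on a compact set, so it has a minimizer. Every classifier with $\mathrm{NAb}(g)>0$ satisfies
$$
\mathcal R(g)=\frac1{\mathrm{NAb}(g)}\sum_{s,y}p_s\,\mathbb E_s[\ell_y\mathbf 1\{g=y\}].\tag{5}
$$
It is feasible if and only if $\mathbb P_s(g=y)=\alpha_s\theta^{(y)}$ for some $(\theta,\alpha)\in[0,1]\times\mathcal A$ and all $s,y$. In that case Lemma A.1 gives $\mathcal R(g)\ge J(\theta,\alpha)$.

The two events that define $g^*$ are disjoint, because $V_0+V_1=1\ge\alpha_s^*$. So $g^*$ is feasible, and it attains $J(\theta^*,\alpha^*)$ by the equality case of the lemma.

Since $\eta=Q_s(V_0)$ almost surely, the equality case also gives
$$
C_{F_{s,0}}(z)=\int_0^zQ_s(u)\,du,\qquad C_{F_{s,1}}(z)=\int_0^z\big(1-Q_s(1-u)\big)\,du .
$$
Thus $J(\cdot,\alpha)$ is a primitive of the non-decreasing function
$$
\theta\mapsto1-\sum_s\frac{p_s\alpha_s}{\bar\alpha}\big[Q_s((1-\theta)\alpha_s)+Q_s(1-\theta\alpha_s)\big].
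$$
This proves convexity and the formula for the minimizer. ∎

## B Auxiliary results

The first lemma follows from a standard Poissonization argument.

**Lemma B.1.** *Let $\hat U$ be the empirical distribution function of $n$ independent uniform variables. Let $\rho\in(0,1]$ and $L>0$. With probability at least $1-4e^{-L}$,*
$$
|\hat U(u)-u|\le\rho u+\frac L{n\rho}\qquad\text{for all }u\in[0,1].
$$

*Proof.* Let $\Pi$ be a Poisson process of rate $n$. For $x=\pm\rho$, the process $\exp\{x\Pi(u)-nu(e^x-1)\}$ is a positive martingale with mean one. Since $e^x-1\le x+x^2$, Doob's maximal inequality shows that each of the two events
$$
B_\pm=\{\exists u\le1:\ \pm(\Pi(u)-nu)>n\rho u+L/\rho\}
$$
has probability at most $e^{-L}$.

Given $\Pi(1)=k$, the points of $\Pi$ in $[0,1]$ are $k$ independent uniforms. So $\Pr(B_+\mid\Pi(1)=k)$ is non-decreasing in $k$, and $\Pr(B_-\mid\Pi(1)=k)$ is non-increasing. The integer $n$ is a median of the Poisson law with mean $n$ (Choi, 1994). Hence $\Pr(B_\pm\mid\Pi(1)=n)\le2e^{-L}$, which gives the claim. ∎

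Fix $\lambda\in[0,1]$. Following the usual linearization of a ratio (Dinkelbach, 1967), define, for non-decreasing $F:[0,1]\to[0,\infty)$,
$$
\Phi_F(z)=C_F(z)-\lambda z=\int_\lambda^1(z-F(v))_+\,dv-\int_0^\lambda\big(z\wedge F(v)\big)\,dv .
$$

**Lemma B.2.** *The minimum of $\Phi_F$ on $[z^-,z^+]$ is attained at $\operatorname{clip}(F(\lambda);[z^-,z^+])$ and equals*
$$
\int_\lambda^1(z^--F)_+-\int_0^\lambda(z^+\wedge F).
$$

*Proof.* Both integrands are non-decreasing in $z$, so the displayed value is a lower bound. Let $z$ be the clipped point.

Either $z=z^-$, or $z^-<z\le F(\lambda)$. In both cases $(z-F)_+=(z^--F)_+$ on $[\lambda,1]$.

Similarly, either $z=z^+$, or $F(\lambda)\le z<z^+$. In both cases $z\wedge F=z^+\wedge F$ on $[0,\lambda]$. ∎

The next lemma is the main step of the upper bound. Its constant $c$ does not depend on $z$.

**Lemma B.3.** *Let $F,H:[0,1]\to[0,\infty)$ be non-decreasing. Suppose that $tH\le F\le H+w$, where $w\ge0$ and $0<\gamma\le t\le1$. Set $c=\int_0^\lambda(F-H)_+$. Then, for every $z\ge0$:*

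1. *there is $m\in[z-w,z]$ with $m\ge0$ and $\Phi_H(m)\le\Phi_F(z)+c$;*
2. *$\min_{[\gamma z,\,\gamma z+w]}\Phi_F\le\gamma\,\Phi_H(z)-tc$.*

*Proof.* Let $\varphi=(F-H)_+$, so that $0\le\varphi\le w$.

For the first claim, take $m=\operatorname{clip}(H(\lambda);[z-w,z])$, which is non-negative. Pointwise,
$$
(z-w-H)_+\le(z-F)_+,\qquad z\wedge H\ge(z\wedge F)-\varphi .
$$
Integrate these over $[\lambda,1]$ and $[0,\lambda]$ respectively, and apply Lemma B.2 to $H$.

For the second claim, note that $F\ge t(F\vee H)=tH+t\varphi\ge\gamma H+t\varphi$ and that $w\ge t\varphi$. Hence, pointwise,
$$
(\gamma z-F)_+\le\gamma(z-H)_+,\qquad(\gamma z+w)\wedge F\ge\gamma(z\wedge H)+t\varphi .
$$
Integrate in the same way and apply Lemma B.2 to $F$. ∎

**Lemma B.4.** *Let $\tau_s=\nu/n_s$, let $\alpha,\alpha'\in\mathcal A$, and set $M=\{s:\alpha_s\le\tau_s<\alpha_s'\}$. Then $\sum_{s\in M}p_s\tau_s\le\bar\alpha\Lambda(\nu)$.*

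*Proof.* Set $\beta_s=\tau_s$ for $s\in M$. For $s\notin M$, move $\beta_s$ continuously from $\alpha_s\wedge\alpha_s'$ to $\alpha_s\vee\alpha_s'$. Throughout, $\beta_s\in[a_s,b_s]$ for all $s$. At the start $\beta\le\alpha'$ coordinatewise, and at the end $\beta\ge\alpha$. So at some point $\sum_sp_s\beta_s=\bar\alpha$, that is, $\beta\in\mathcal A$. Using this $\beta$ in the definition of $\Lambda(\nu)$ gives the claim. ∎

## C Control of the reject rates and of Demographic Parity

We condition on $\hat\eta$. Let $\tilde F_{s,y}$ and $\tilde V_y$ be defined like $F_{s,y}$ and $V_y$, with $\hat\eta$ in place of $\eta$. Relation (4) and Lemma A.1 hold for $(\hat\ell_y,\tilde F_{s,y},\tilde V_y)$.

**High-probability event.** Let $\hat U_{s,y}$ be the empirical distribution function of the independent uniform variables $\tilde V_y(X_i,s,\xi_i)$, $i\in\mathcal I_s$. Apply Lemma B.1 with $L=\log(8K/\delta)$ to the $2K$ pairs $(s,y)$. With probability at least $1-\delta$,
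$$
|\hat U_{s,y}(u)-u|\le\rho(u+\tau_s)\qquad\text{for all }s,y\text{ and }u\in[0,1].\tag{6}
$$
We work on this event here and in Appendix D.

By (4), $\hat F_{s,y}=\hat U_{s,y}\circ\tilde F_{s,y}$ almost surely. Moreover, $\tilde V_y$ is a non-decreasing function of $(\hat\ell_y,\xi^{(y)})$ for the order $\preceq$, and its values at a new point and at the sample points are almost surely distinct. Therefore $\hat V_y=\hat U_{s,y}(\tilde V_y)$ almost surely.

**Mass of each prediction.** Let $\mu_{s,y}=\mathbb P_s(\hat g=y)$. We claim that
$$
\gamma\hat m_{s,y}-4\rho\hat\alpha_s\le\mu_{s,y}\le\gamma\hat m_{s,y}+7\rho\hat\alpha_s.\tag{7}
$$
By the constraint in (2), any two numbers $\mu_{s,0},\mu_{s,1}$ that satisfy (7) also satisfy
$$
d_{s,y}:=\mu_{s,y}-\gamma\hat\alpha_s\hat\theta^{(y)}\in[-8\rho\hat\alpha_s,\,11\rho\hat\alpha_s],\qquad(1-\varepsilon)\hat\alpha_s\le\mu_{s,0}+\mu_{s,1}\le(1-2\rho)\hat\alpha_s.\tag{8}
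$$

If $\hat\alpha_s\le\tau_s$, the numbers $\gamma\hat m_{s,y}$ satisfy (7). By (8) they sum to at most one, so the randomization is well defined and the claim holds.

Suppose now that $\hat\alpha_s>\tau_s$. Then (6) gives $|\hat U_{s,y}(u)-u|\le2\rho\hat\alpha_s$ on $[0,\hat\alpha_s]$. Let $v(z)$ be the Lebesgue measure of $\{u\in[0,1]:\hat U_{s,y}(u)<z\}$, so that $\{\hat V_y<z\}=\{\tilde V_y<v(z)\}$ almost surely. Since $\hat U_{s,y}$ is non-decreasing,
$$
z-2\rho\hat\alpha_s\le v(z)\le(z+2\rho\hat\alpha_s)_+\qquad\text{whenever }z+2\rho\hat\alpha_s\le\hat\alpha_s .
$$
Both rank thresholds in (3) meet this condition, because $\gamma\hat m_{s,y}+7\rho\hat\alpha_s\le(\gamma+11\rho)\hat\alpha_s\le\hat\alpha_s$. Their images $v^-$ and $v^+$ under $v$ thus satisfy
$$
\gamma\hat m_{s,y}-4\rho\hat\alpha_s\le v^-\le\gamma\hat m_{s,y},\qquad\gamma\hat m_{s,y}+3\rho\hat\alpha_s\le v^+\le\gamma\hat m_{s,y}+7\rho\hat\alpha_s.\tag{9}
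$$
By (4), the event (3) is almost surely $\{\tilde V_y<\operatorname{clip}(\tilde F_{s,y}(\hat\lambda);[v^-,v^+])\}$. The two clipped values lie in the intervals of (7), so they sum to at most one. Since $\tilde V_0+\tilde V_1=1$, the events for the two labels are almost surely disjoint. Hence, almost surely,
$$
\{\hat g=y\}=\{\tilde V_y<\mu_{s,y}\},\qquad\mu_{s,y}=\operatorname{clip}\big(\tilde F_{s,y}(\hat\lambda);[v^-,v^+]\big),\tag{10}
$$
and (7) follows.

**Putting together.** By (8), $(1-\varepsilon)\hat\alpha_s\le\mathrm{NAb}_s(\hat g)\le\hat\alpha_s$. Also,
$$
|\mathrm{PT}_s(\hat g)-\hat\theta|=\frac{|(1-\hat\theta)d_{s,1}-\hat\theta d_{s,0}|}{\mu_{s,0}+\mu_{s,1}}\le\frac{11\rho}{1-\varepsilon}\le\frac\varepsilon2 .
$$
So $\hat g$ is $\varepsilon$-feasible. ∎

## D Control of the excess risk

Let $\tilde{\mathcal R}$ be defined by (5) with $\hat\ell_y$ in place of $\ell_y$. Then
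$$
|\mathcal R(g)-\tilde{\mathcal R}(g)|\le\frac{\|\eta-\hat\eta\|_1}{\mathrm{NAb}(g)}.\tag{11}
$$
Write $\Lambda=\Lambda(\log(8K/\delta)/\rho^2)$ and $t=1-2\rho$. By (6) and the definition of $H_{s,y}$,
$$
\tilde F_{s,y}-\frac{2\rho\tau_s}{1-\rho}\le H_{s,y}\le\frac{1+\rho}{1-\rho}\tilde F_{s,y},\qquad\text{and hence}\qquad tH_{s,y}\le\tilde F_{s,y}\le H_{s,y}+3\rho\tau_s .
$$
Lemma B.3 is deterministic, so it applies with the data-dependent value $\lambda=\hat\lambda$ and with $w=3\rho\tau_s$. Denote its constant by $c_{s,y}\ge0$, and set
$$
\bar c=\sum_{s:\ \hat\alpha_s\wedge\alpha_s^*>\tau_s}p_s(c_{s,0}+c_{s,1}).
$$

**Comparing $\hat\lambda$ with $g^*$.** Let $z_{s,y}=\alpha_s^*\theta^{*(y)}$, and choose $\theta\in\Theta$ with $|\theta-\theta^*|\le\rho$. Define $m$ as follows.

- If $\alpha_s^*>\tau_s$, let $m_{s,y}$ be given by the first part of Lemma B.3 at $z_{s,y}$. Then $|m_{s,y}-z_{s,y}|\le3\rho\alpha_s^*$ and $\Phi_{H_{s,y}}(m_{s,y})\le\Phi_{\tilde F_{s,y}}(z_{s,y})+c_{s,y}$.
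- If $\alpha_s^*\le\tau_s$, let $m_{s,y}=z_{s,y}$. Then $\Phi_{H_{s,y}}(m_{s,y})\le\Phi_{\tilde F_{s,y}}(z_{s,y})+z_{s,y}$, because $C_H(z)\le z$ and $C_{\tilde F}\ge0$.

The triple $(\theta,\alpha^*,m)$ is feasible for (2), so $\sum_{s,y}p_s\Phi_{H_{s,y}}(m_{s,y})\ge0$. By Lemma A.1,
$$
\sum_{s,y}p_s\Phi_{\tilde F_{s,y}}(z_{s,y})\le\bar\alpha\big(\tilde{\mathcal R}(g^*)-\hat\lambda\big).
$$
Since $c_{s,y}\le3\rho\tau_s$, these inequalities give
$$
0\le\bar\alpha\big(\tilde{\mathcal R}(g^*)-\hat\lambda\big)+\bar c+6\rho\sum_{s:\ \hat\alpha_s\le\tau_s<\alpha_s^*}p_s\tau_s+\sum_{s:\ \alpha_s^*\le\tau_s}p_s\alpha_s^* .
$$
The first sum is at most $\bar\alpha\Lambda$ by Lemma B.4, and the second is at most $\bar\alpha\Lambda$ by definition. Therefore
$$
\hat\lambda-\tilde{\mathcal R}(g^*)\le\frac{\bar c}{\bar\alpha}+(1+6\rho)\Lambda.\tag{12}
$$

**Comparing $\hat g$ with $\hat\lambda$.** Let $T_{s,y}=\mathbb E_s[(\hat\ell_y-\hat\lambda)\mathbf 1\{\hat g=y\}]$.

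- If $\hat\alpha_s>\tau_s$, then (10) and Lemmas A.1 and B.2 give $T_{s,y}=\min_{[v^-,v^+]}\Phi_{\tilde F_{s,y}}$. By (9), this interval contains $[\gamma\hat m_{s,y},\gamma\hat m_{s,y}+3\rho\tau_s]$. The second part of Lemma B.3 then yields $T_{s,y}\le\gamma\Phi_{H_{s,y}}(\hat m_{s,y})-tc_{s,y}$.
- If $\hat\alpha_s\le\tau_s$, then $T_{s,y}\le(1-\hat\lambda)\gamma\hat m_{s,y}\le\gamma\Phi_{H_{s,y}}(\hat m_{s,y})+\mu_{s,y}$, and $\mu_{s,0}+\mu_{s,1}\le\hat\alpha_s$.

By the definition of $\hat\lambda$, we have $\sum_{s,y}p_s\Phi_{H_{s,y}}(\hat m_{s,y})=0$. Summing the bounds above gives
$$
\mathrm{NAb}(\hat g)\big(\tilde{\mathcal R}(\hat g)-\hat\lambda\big)=\sum_{s,y}p_sT_{s,y}\le-t\bar c+\bar\alpha\Lambda .
$$
By (8), $(1-\varepsilon)\bar\alpha\le\mathrm{NAb}(\hat g)\le t\bar\alpha$. Since $\bar c\ge0$,
$$
\tilde{\mathcal R}(\hat g)-\hat\lambda\le-\frac{\bar c}{\bar\alpha}+\frac\Lambda{1-\varepsilon}.\tag{13}
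$$

**Putting together.** The constant $\bar c$ cancels in the sum of (12) and (13). Using (11) for $\hat g$ and $g^*$, we obtain
$$
\mathcal E(\hat g)\le\Big(1+\frac1{1-\varepsilon}\Big)\frac{\|\eta-\hat\eta\|_1}{\bar\alpha}+\Big(1+6\rho+\frac1{1-\varepsilon}\Big)\Lambda .
$$
For $\varepsilon\le1/3$, both coefficients are at most $2(1+\varepsilon)$. This completes the proof of Theorem 5.1. ∎

## E Lower bounds

### E.1 Error of the base estimator

Fix $\alpha\in\mathcal A$ and set $\kappa=(\Delta/\bar\alpha)\wedge\frac12$. Let $\hat\eta\equiv1/2$. In every group, let $X$ be uniform on a segment identified with $[0,1]$. Define two regression functions by
$$
\eta_\pm(x,s)=\tfrac12\pm\kappa\big(\mathbf 1\{x<\alpha_s/2\}-\mathbf 1\{\alpha_s/2\le x<\alpha_s\}\big).
$$
Both satisfy $\|\eta_\pm-\hat\eta\|_1=\kappa\bar\alpha\le\Delta$. In each model, predicting the likelier label on $[0,\alpha_s)$ and rejecting elsewhere is feasible and has risk $1/2-\kappa$.

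The risks of any classifier in the two models sum to one, so its excess risk is at least $\kappa$ in one of them. The output of a procedure has the same law in both models. Since $2\delta<1$, no procedure can guarantee a level $\psi<\kappa$. Hence $\mathcal E^*\ge\kappa\ge0$.

### E.2 Groups with few accepted points

Let $\nu=\log(1/\delta)/(1600\varepsilon^2)$ and $\Lambda=\Lambda(\nu)$. By E.1 we may assume that $\Lambda>0$. Let $\alpha\in\mathcal A$ attain $\Lambda$. Set $\mathcal S=\{s:n_s\alpha_s\le\nu\}$ and $\pi_s=p_s\alpha_s/(\bar\alpha\Lambda)$, so that $\sum_{s\in\mathcal S}\pi_s=1$.

**The models.** Let $h=6\varepsilon\le0.06$, and fix three distinct points $x_0,x_1,x_*$. For $\omega\in\{-1,1\}^{\mathcal S}$, define $\mathbb P^\omega$ as follows.

- In a group $s\notin\mathcal S$, the points $x_0,x_1$ have mass $1/2$ each, and $\eta$ takes the values $1/4,\,3/4$.
- In a group $s\in\mathcal S$, the points $x_0,x_1,x_*$ have masses $\alpha_s(1-\omega_sh)/2$, $\alpha_s(1+\omega_sh)/2$ and $1-\alpha_s$, and $\eta$ takes the values $0,\,1,\,1/2$.

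The function $\eta$ does not depend on $\omega$, and we take $\hat\eta=\eta$.

Consider the following classifier. Outside $\mathcal S$, it predicts the likelier label with probability $\alpha_s$ and otherwise rejects. In $\mathcal S$, it rejects $x_*$ and predicts $y$ at $x_y$, except on a mass $\alpha_sh/2$ of the heavier point, where it predicts the other label. It has prediction rates $\alpha$, and all its positive rates equal $1/2$. Its risk is $(1-\Lambda)/4+\Lambda h/2$. Hence
$$
1-4\mathcal R(g^*)\ge(1-2h)\Lambda.\tag{14}
$$

For a classifier $g$ and a group $s\in\mathcal S$, let $k_y(x)=\Pr_\xi(g(x,s,\xi)=y)$. Define
$$
U=\frac{k_0(x_0)+k_1(x_1)}2,\qquad W=\frac{k_1(x_0)+k_0(x_1)}2,\qquad Z=\frac{1-\alpha_s}{\alpha_s}\big(k_0(x_*)+k_1(x_*)\big),
$$
and set $G_s=U-W-Z\le1$. We say that $g$ *uses* group $s$ if $G_s\ge3/4$. This property does not depend on $\omega$.

**An accurate classifier uses many groups.** Let $\Gamma_s=\mathrm{NAb}_s(g)-4\,\mathbb P_s^\omega(g\notin\{Y,r\})$. Outside $\mathcal S$, every prediction is wrong with probability at least $1/4$, so $\Gamma_s\le0$.

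For $s\in\mathcal S$, the correct predictions on $\{x_0,x_1\}$ have mass at most $\alpha_s(U+h/2)$. The wrong ones have mass at least $\alpha_s(1-h)W$. The predictions at $x_*$ have mass $\alpha_sZ$ and are wrong half of the time. Therefore
$$
\Gamma_s\le\alpha_s\big(U+h/2-3(1-h)W-Z\big)\le\alpha_s(G_s+h/2).
$$
Suppose that $g$ is $\varepsilon$-feasible and that the groups it uses have total $\pi$-weight less than $1/4$. Then $\sum_{s\in\mathcal S}\pi_sG_s\le13/16$. Since $\mathrm{NAb}(g)\ge(1-\varepsilon)\bar\alpha$,
$$
1-4\mathcal R(g)=\frac{\sum_sp_s\Gamma_s}{\mathrm{NAb}(g)}\le\frac{13/16+h/2}{1-\varepsilon}\,\Lambda .
$$
Together with (14), this gives
$$
\mathcal E(g)\ge\frac\Lambda4\Big(0.88-\frac{0.8425}{0.99}\Big)>\frac\Lambda{150}.\tag{15}
$$

**The positive rate of a used group depends on $\omega_s$.** Suppose that $g$ uses $s$. Set
$$
A_y=\frac{k_y(x_0)+k_y(x_1)}2+\frac{1-\alpha_s}{\alpha_s}k_y(x_*),\qquad D_y=\frac{k_y(x_y)-k_y(x_{1-y})}2 .
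$$
Then $\mathbb P_s^\omega(g=1)=\alpha_s(A_1+\omega_shD_1)$ and $\mathbb P_s^\omega(g=0)=\alpha_s(A_0-\omega_shD_0)$.

We have $D_0+D_1=U-W\ge3/4$ and $D_y\le1/2$, so $A_y\ge D_y\ge1/4$. Also $A:=A_0+A_1=2U-G_s\le5/4$. The values of $\mathrm{PT}_s(g)$ at $\omega_s=1$ and $\omega_s=-1$ thus differ by
$$
\frac{2h(A_1D_0+A_0D_1)}{A^2-h^2(D_1-D_0)^2}\ge\frac h{2A}\ge\frac{2h}5>2\varepsilon .
$$
Flipping $\omega_s$ leaves the positive rates of the other groups unchanged. Since $K\ge2$, the classifier $g$ cannot be $\varepsilon$-feasible both before and after the flip.

**Reduction to testing.** Suppose that a procedure guarantees the level $\psi=\Lambda/150$. Fix $\omega$, and let $\mathbf P_\omega$ be the joint law of the samples and of the internal randomness. Let $E_s$ be the event that the output uses $s$ and is $\varepsilon$-feasible for $\mathbb P^\omega$.

By (15), $\sum_{s\in\mathcal S}\pi_s\mathbf P_\omega(E_s)\ge(1-\delta)/4$. So some $s\in\mathcal S$ has $\mathbf P_\omega(E_s)\ge0.2475$. Let $\omega'$ be $\omega$ with coordinate $s$ flipped. On $E_s$ the output is not $\varepsilon$-feasible for $\mathbb P^{\omega'}$, so $\mathbf P_{\omega'}(E_s)\le\delta$. The data-processing inequality and $\delta\le1/100$ give
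$$
\mathrm{KL}(\mathbf P_\omega\,\|\,\mathbf P_{\omega'})\ge0.2475\log(1/\delta)-\log2\ge0.09\log(1/\delta).
$$
On the other hand, a direct computation gives
$$
\mathrm{KL}(\mathbf P_\omega\,\|\,\mathbf P_{\omega'})=n_s\alpha_sh\log\frac{1+h}{1-h}\le3\nu h^2=0.0675\log(1/\delta).
$$
This contradiction completes the proof of Theorem 5.2. ∎

### E.3 Proof of Corollary 5.4

Below, positive constants may depend on $K$, $(p_s)$, $\bar\alpha$ and $\delta$, but not on $a$ or $n$. For $\varepsilon\le1/100$, Theorems 5.1 and 5.2 give
$$
\Lambda(c/\varepsilon^2)/150\le\mathcal E^*(\varepsilon,\delta,0)\le3\Lambda(C/\varepsilon^2).\tag{16}
$$

Suppose first that $\min_sp_s>1-\bar\alpha$. Every $\alpha\in\mathcal A$ has $\alpha_s\ge1-(1-\bar\alpha)/p_s\ge c'>0$. So $\Lambda(\nu)=0$ for $\nu<c'n$, while $\Lambda(\nu)=1$ for $\nu\ge n$. By (16), $\varepsilon_n\asymp n^{-1/2}$.

Suppose now that $p_j\le1-\bar\alpha$ for some $j$. We always have $\Lambda(\nu)\le\nu/(n\bar\alpha)$, and $\Lambda(\nu)=0$ for $\nu<an$. By (16), $\varepsilon_n\lesssim n^{-1/3}\wedge(an)^{-1/2}$.

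For $\nu\ge an$, take $\alpha_j=(\nu/n)\wedge\bar\alpha$. Give every other group the rate $(\bar\alpha-p_j\alpha_j)/(1-p_j)$, which lies in $[\bar\alpha,1]$. This vector belongs to $\mathcal A$, so
$$
\Lambda(\nu)\ge p_j\Big(1\wedge\frac\nu{n\bar\alpha}\Big).
$$
By (16), $\mathcal E^*(\varepsilon,\delta,0)>\varepsilon$ whenever $\varepsilon$ is below a small enough constant multiple of $n^{-1/3}\wedge(an)^{-1/2}$. ∎

## F Reduction to linear programming

Let $\mathcal V_{s,y}=\{0,1\}\cup\{\hat\ell_y(X_i,s):i\in\mathcal I_s\}$. The function $H_{s,y}$ is a non-decreasing step function whose jumps lie in $\mathcal V_{s,y}$. Therefore
$$
C_{H_{s,y}}(m)=\max_{v\in\mathcal V_{s,y}}\Big\{vm-\int_0^vH_{s,y}\Big\}.
$$
Fix $\theta\in\Theta$, and substitute $\sigma=1/\sum_{s,y}p_sm_{s,y}$, $m'=\sigma m$ and $\alpha'=\sigma\alpha$. With slack variables $\zeta_{s,y}$, problem (2) becomes
$$
\begin{aligned}
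\min_{\zeta,\ \alpha',\ m'\ge0,\ \sigma\ge0}\quad&\sum_{s,y}p_s\zeta_{s,y}\\
\text{s.t.}\quad&\zeta_{s,y}\ge v\,m'_{s,y}-\sigma\int_0^vH_{s,y}\qquad\text{for all }v\in\mathcal V_{s,y},\\
&|m'_{s,y}-\alpha_s'\theta^{(y)}|\le4\rho\alpha_s',\qquad\sigma a_s\le\alpha_s'\le\sigma b_s,\\
&\sum_sp_s\alpha_s'=\sigma\bar\alpha,\qquad\sum_{s,y}p_sm'_{s,y}=1 .
\end{aligned}
$$
The value $\sigma=0$ would force $\alpha'=0$ and $m'=0$, which the last constraint excludes. So the substitution is invertible. This linear program has $5K+1$ variables and $O(\sum_sn_s)$ constraints. Taking the best solution over the $|\Theta|\le1+40/\varepsilon$ values of $\theta$ solves (2). ∎
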